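\documentclass[12pt, reqno]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Cone}{\mathcal{K}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{An Order Characterization of the Operator Riccati Integral Equation
in a Separable Reflexive Banach Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
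Let $X$ be a reflexive Banach space. Consider maps of the cone of nonnegative
operators in $\Lin(X,X^*)$ that take order intervals onto order intervals and
are continuous along norm convergent sequences and increasing nets. We show
that if such a map has an increment of rank at least two, then it has the form
$G\mapsto C+A^*G(I+BG)^{-1}A$. No injectivity is assumed. For separable $X$
with $\dim X\geq2$, we deduce that these properties, together with a continuity
condition and a Lipschitz condition in time, characterize the flows of Riccati
integral equations with bounded measurable nonnegative coefficients.
\end{abstract}

\section{Preliminaries}

The optimal cost of a linear-quadratic problem governed by an evolution family
satisfies an operator Riccati integral equation. For Hilbert state spaces this
equation was studied in \cite{CurtainPritchard,Gibson}. Artamonov
\cite{Artamonov} posed it for functions with values in $\Lin(X,X^*)$, where $X$
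is a reflexive Banach space, and treated it by a monotone iteration in the cone
of nonnegative operators; see \cite{Koshkin} for the algebraic equation. The
equation defines an order-preserving evolution on this cone. We ask the converse
question: \emph{can the Riccati integral equation be recovered from the order?}

For matrices of size at least two, Stokes \cite{Stokes} showed that a symmetric
differential equation whose solutions keep their order in both directions of
time is a Riccati equation. A discrete analogue is given in \cite{Ruzickova}.
Order isomorphisms of operator intervals and domains in a complex Hilbert space
were described in \cite{Molnar,Semrl2017,MoriSemrl}, and order embeddings of
complex and real matrix domains in \cite{MoriSemrl,Semrl2026}. All these results
concern injective maps. Maps that merely preserve the relation
$\rank(Z_1-Z_2)\leq1$ were classified in \cite{Chrono} for complex Hermitian
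$2\times2$ matrices; the case of larger matrices is raised there as a question.

These results do not cover the integral equation. In infinite dimensions its
solution operator need not be injective or surjective on any time interval, as
the nilpotent shift semigroup shows. There may be no generator to work with, and
the cone has no order unit unless $X$ is isomorphic to a Hilbert space. Order
preservation in one direction is too weak a substitute, since the Riccati
equations of stochastic control also have it.

We show that the right property is that order intervals are mapped \emph{onto}
order intervals. By Theorem \ref{Th1}, on any reflexive space a map with this
property, two continuity properties, and an increment of rank at least two is
linear-fractional. To our knowledge this is new even for matrices. The theorem
fails in every nonreflexive space. Theorem \ref{Th2} then gives necessary and
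sufficient conditions for a family of maps to be the flow of a Riccati integral
equation, provided that $X$ is separable and $\dim X\geq2$. The evolution family
and the coefficients are constructed from the flow, and no differentiability is
assumed.

\textbf{1.1} The scalar field $\K$ is $\mathbb R$ or $\mathbb C$. Throughout,
$X$ is a reflexive Banach space and $Y$ is any Banach space. The space $Y^*$
consists of the continuous conjugate-linear functionals, so the pairing
$\langle\ph,y\rangle$ is sesquilinear, and we identify $X^{**}$ with $X$. Let
$\Cone(Y)$ be the cone of self-adjoint nonnegative operators in $\Lin(Y,Y^*)$;
thus $\Cone(X^*)\subset\Lin(X^*,X)$. We write
\[
 G[y]=\langle Gy,y\rangle,\qquad [G_1,G_2]=\{G:G_1\leq G\leq G_2\}.
\]
For $\ph\in Y^*$, the operator $\ph\otimes\ph\in\Cone(Y)$ is given by
$(\ph\otimes\ph)[y]=|\langle\ph,y\rangle|^2$.

Each $G\in\Cone(Y)$ is of the form $R^*R$, where $R$ maps $Y$ into a Hilbert
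space (complete $Y$ in the seminorm $G[\cdot]^{1/2}$). A form dominated by $G$
induces a contractive form on $\overline{\Ran R}$. Hence
\begin{equation}\label{Factor}
 [0,R^*R]=\{R^*ZR:0\leq Z\leq I\}.
\end{equation}
The \emph{rank of an interval} $[G_1,G_2]$ is $\rank(G_2-G_1)$. By
\eqref{Factor}, an interval of finite rank $n$ is affinely order isomorphic to
the matrix interval $[0,I_n]$, and an interval is totally ordered if and only if
its rank is at most one. The use of the latter fact is standard in the study of
order isomorphisms \cite{Molnar,Semrl2017}.

For a finite-dimensional subspace $F\subset X^*$, put
$\Cone_F=\{G\in\Cone(X):\Ran G\subset F\}$. A basis of $F$ identifies $\Cone_F$
with the cone of nonnegative matrices, and $\ph\otimes\ph$ with $\ph\ph^*$.

\begin{definition}
A map $\Phi\colon\Cone(X)\to\Cone(Y)$ is \emph{interval-preserving} if it is
monotone and $\Phi([G_1,G_2])=[\Phi(G_1),\Phi(G_2)]$ whenever $G_1\leq G_2$. It
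is \emph{regular} if, for each $y\in Y$,
\begin{enumerate}
 \item[(R1)] the function $G\mapsto\Phi(G)[y]$ is continuous in the operator norm;
 \item[(R2)] $\Phi(G_\alpha)[y]\to\Phi(G)[y]$ for every increasing net
 $(G_\alpha)$ such that $G_\alpha[x]\to G[x]$ for all $x\in X$.
\end{enumerate}
\end{definition}

Both properties pass from $\Phi$ to the shifted maps
$\Phi_G(Z)=\Phi(G+Z)-\Phi(G)$. An interval-preserving map takes totally ordered
intervals to totally ordered intervals. Splitting $G_2-G_1$ into summands of rank
one, we get
\begin{equation}\label{Rank}
 \rank(\Phi(G_2)-\Phi(G_1))\leq\rank(G_2-G_1)\qquad(G_1\leq G_2).
\end{equation}

\textbf{1.2} Let $B\in\Cone(X^*)$ and $G=R^*R\in\Cone(X)$. The operator
$I+RBR^*$ is invertible, hence so is $I+BG$, and
$G(I+BG)^{-1}=R^*(I+RBR^*)^{-1}R$. Consequently,
\begin{equation}\label{Bounds}
 0\leq G(I+BG)^{-1}\leq G,\qquad \|(I+BG)^{-1}\|\leq1+\|B\|\|G\|.
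\end{equation}
By symmetry, $0\leq(I+BG)^{-1}B\leq B$.

\begin{definition}
Let $A\colon Y\to X$ be a bounded linear or conjugate-linear operator, let
$B\in\Cone(X^*)$, and let $C\in\Cone(Y)$. The \emph{Riccati map} with the triple
$(A,B,C)$ is
\[
 \Ric(G)=C+A^*G(I+BG)^{-1}A,\qquad G\in\Cone(X).
\]
In both cases $A^*WA$ denotes the operator with the quadratic form $W[Ay]$.
\end{definition}

For $\ph\in X^*$ and $G,Z\in\Cone(X)$, direct computation gives
\begin{gather}
 \Ric(\ph\otimes\ph)[y]=C[y]+\frac{|\langle\ph,Ay\rangle|^2}{1+B[\ph]},
 \label{RankOne}\\
 \Ric(G+Z)-\Ric(G)=A^*(I+GB)^{-1}Z(I+BG+BZ)^{-1}A.\label{Difference}
\end{gather}
Thus $\Ric_G$ is the Riccati map with the triple
\begin{equation}\label{Shift}
 \bigl((I+BG)^{-1}A,\ (I+BG)^{-1}B,\ 0\bigr).
\end{equation}
If $R$ maps $X$ into a Hilbert space, then $Z\mapsto\Ric(R^*ZR)$ is the Riccati
map with the triple $(RA,RBR^*,C)$. In particular, the restriction of $\Ric$ to
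$\Cone_F$ is a Riccati map of a matrix argument.

\begin{remark}\label{Moebius}
Let $D$ be a bounded self-adjoint operator in a Hilbert space, and let $I+D$ be
positive and invertible. Then $Z\mapsto Z(I+DZ)^{-1}$ is an order isomorphism and
a homeomorphism of $[0,I]$ onto $[0,(I+D)^{-1}]$, with inverse
$W\mapsto W(I-DW)^{-1}$. Indeed, $-D\leq\kappa I$ and $D\leq\kappa(I+D)$ for some
$\kappa\in[0,1)$. Hence $I+Z^{1/2}DZ^{1/2}$ and $I-W^{1/2}DW^{1/2}$ are at least
$(1-\kappa)I$, and both maps are defined and continuous. On the dense sets of
invertible elements they equal $(Z^{-1}+D)^{-1}$ and $(W^{-1}-D)^{-1}$, where the
assertion is clear.
\end{remark}

\begin{proposition}\label{PropRiccati}
Every Riccati map is regular and interval-preserving. Two Riccati maps that agree
on the operators of rank at most one coincide. If $\rank A\geq2$, then the map
determines $B$ and $C$, and it determines $A$ up to a scalar factor of modulus
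one.
\end{proposition}
\begin{proof}
By \eqref{Shift}, $\Ric$ is monotone and it suffices to consider intervals
$[0,G]$ with $C=0$. Let $G=R^*R$ and $D=RBR^*$. By \eqref{Factor} and Remark
\ref{Moebius}, the image of $[0,G]$ consists of the operators $(RA)^*W(RA)$ with
$0\leq W\leq(I+D)^{-1}$. By \eqref{Factor} again, this set is $[0,\Ric(G)]$.

Property (R1) is clear. If $G_\alpha$ increases to $G$, then
$\|(G-G_\alpha)x\|^2\leq\|G\|\,(G-G_\alpha)[x]\to0$. Thus (R2) follows from
\eqref{Bounds} and from \eqref{Difference} for the pair $G_\alpha\leq G$.

By \eqref{RankOne}, the values $\Ric(t\,\ph\otimes\ph)$ for small $t\geq0$
determine $C$, all the numbers $|\langle\ph,Ay\rangle|$, and $B[\ph]$ whenever
$\ph$ does not annihilate $\Ran A$. Hence they determine each vector $Ay$ up to a
unimodular factor $\lambda(y)$, and they determine $B$ unless $A=0$. This
determines $\Ric$. If $Ay$ and $Ay'$ are linearly independent, then additivity
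gives $\lambda(y)=\lambda(y+y')=\lambda(y')$. So the factor is constant if
$\rank A\geq2$.
\end{proof}

We also need the star product of Redheffer \cite{Redheffer}. Let $Y=X$ and let
$A$ be linear. A triple $\Tr=(A,B,C)$ determines, and is determined by, the
relation
\begin{equation}\label{Relation}
 x'=Ax-Bp',\qquad p=Cx+A^*p'
\end{equation}
between pairs $(x,p),(x',p')\in X\times X^*$. Eliminating the intermediate pair
shows that the relation of $\Tr_1$ followed by that of $\Tr_2$ is the relation of
the triple $\Tr_1\star\Tr_2=(A,B,C)$, where
\begin{equation}\label{Star}
\begin{gathered}
 A=A_2(I+B_1C_2)^{-1}A_1,\qquad B=B_2+A_2(I+B_1C_2)^{-1}B_1A_2^*,\\
 C=C_1+A_1^*C_2(I+B_1C_2)^{-1}A_1.
\end{gathered}
\end{equation}
Hence $\star$ is associative. If $p'=Gx'$ in \eqref{Relation}, then
$p=\Ric(G)x$. Therefore the Riccati map of $\Tr_1\star\Tr_2$ is
$\Ric_1\circ\Ric_2$.

\textbf{1.3} In this subsection $X$ is separable. Then so is $X^*$, and weak and
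strong measurability coincide in both spaces.

\begin{definition}
Data $(U,B,C)$ on $[0,T]$ are \emph{admissible} if they have the following
properties:
\begin{enumerate}
 \item $\{U_{s,t}\}_{0\leq t\leq s\leq T}\subset\Lin(X)$ is an evolution family,
 that is, $U_{t,t}=I$ and $U_{s,t}=U_{s,r}U_{r,t}$ for $t\leq r\leq s$;
 \item $U_{s,t}x\to x$ as $s-t\to0$, for each $x\in X$;
 \item $B\colon[0,T]\to\Cone(X^*)$ and $C\colon[0,T]\to\Cone(X)$ are bounded and
 strongly measurable.
\end{enumerate}
\end{definition}

Every jointly strongly continuous evolution family has property 2. By the uniform
boundedness principle, properties 1 and 2 imply $\sup\|U_{s,t}\|<\infty$. They
also imply that $U_{s,t}x$ is continuous in $t$ and right-continuous in $s$,
hence jointly measurable.

For $s\in[0,T]$ and $G\in\Cone(X)$, the \emph{Riccati integral equation} is
\begin{equation}\label{RIE}
 P(t)=U_{s,t}^*GU_{s,t}+\int_t^sU_{r,t}^*\{C(r)-P(r)B(r)P(r)\}U_{r,t}\,dr,
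 \qquad 0\leq t\leq s,
\end{equation}
with a strong integral. A solution is a bounded strongly measurable function
$P\colon[0,s]\to\Lin(X,X^*)$. By Gronwall's inequality there is at most one.

\begin{remark}
In \cite{Artamonov} the coefficients are strongly continuous, $U$ is separately
strongly continuous, and the strong continuity of $U^*$ is inferred from
reflexivity. For nonautonomous families this is an additional assumption. In a
Hilbert space, take $U_{s,t}x=x+(x,\ph(s)-\ph(t))e$, where $e\ne0$,
$\ph(t)\perp e$, and $\ph$ is weakly but not norm continuous. We do not make this
assumption, so the solvability of \eqref{RIE} is proved below.
\end{remark}

\section{Representation of interval-preserving maps}

\textbf{2.1} We start with an algebraic fact, a variant of the description of
pure positive maps in \cite[Sec.~2.3]{Davies}. Quadratic forms are Hermitian if
$\K=\mathbb C$.

\begin{proposition}\label{PropPure}
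Let $E$ and $Y$ be vector spaces, and let $q\colon E\times Y\to[0,\infty)$ be a
quadratic form in each variable. Suppose that the forms $q(\ph,\cdot)$ have rank
at most one and are not all multiples of a single form. Then $q=|m|^2$, where
$m(\ph,y)$ is linear in $\ph$ and is either linear or conjugate-linear in $y$.
\end{proposition}
\begin{proof}
Choose $y_0$ with $\alpha=q(\cdot,y_0)\neq0$. Let $\beta_y(\ph)$ be the value at
$(y,y_0)$ of the polarization of $q(\ph,\cdot)$. It is linear in $y$, and in
$\ph$ it is the diagonal of a sesquilinear form. The rank assumption gives
\begin{equation}\label{Gram}
 \alpha(\ph)\,q(\ph,y)=|\beta_y(\ph)|^2.
\end{equation}
Suppose that $\rank\alpha\geq2$. On any finite-dimensional subspace where
$\alpha$ has rank at least two, it is a polynomial in the real coordinates that
is irreducible over $\K$. By \eqref{Gram} it divides $\beta_y$. Thus
$\beta_y=c_y\alpha$ and $q(\ph,y)=|c_y|^2\alpha(\ph)$, contrary to the assumption.

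Hence $\alpha=|\ell|^2$ for a linear functional $\ell$, and $\beta_y$ vanishes on
$\ker\ell$. If $\K=\mathbb R$, then $\beta_y=\ell\cdot m(\cdot,y)$, and we are
done. If $\K=\mathbb C$, fix $\ph_0$ with $\ell(\ph_0)=1$. There is a unique
decomposition
\[
 \beta_y=c_y|\ell|^2+\bar\ell\mu_y+\ell\bar\nu_y
\]
with linear functionals $\mu_y,\nu_y$ vanishing at $\ph_0$. Here $c_y$ and
$\mu_y$ are linear in $y$, and $\nu_y$ is conjugate-linear in $y$. Put
$\ph=z\ph_0+\ph'$ with $\ph'\in\ker\ell$ in \eqref{Gram}. The coefficient of
$\bar z^2$ gives $\mu_y\nu_y=0$. Thus $Y$ is the union of the subspaces
$\{y:\nu_y=0\}$ and $\{y:\mu_y=0\}$, and so it equals one of them. We take
$m=c_y\ell+\mu_y$ in the first case and $m=\bar c_y\ell+\nu_y$ in the second.
\end{proof}

The next statement is close to local forms of Alexandrov's theorem on light cones
(see \cite{Chrono}). We give a direct proof for both fields.

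\begin{proposition}\label{PropTwo}
Let $\theta$ be a continuous interval-preserving map of the matrix interval
$[0,I_2]$ onto itself. Then $\theta(Z)=A^*Z(I+BZ)^{-1}A$, where $A$ is an
invertible linear or conjugate-linear operator and $B=AA^*-I$.
\end{proposition}
\begin{proof}
Call $Z_1\leq Z_2$ \emph{adjacent} if $\rank(Z_2-Z_1)\leq1$. By \eqref{Rank},
$\theta$ preserves adjacency. The elements adjacent to both $0$ and $I$ form the
set $\Proj$ of rank one orthogonal projections, so $\theta(\Proj)\subset\Proj$.

The map $\theta$ is not constant on $\Proj$. Indeed, suppose that
$\theta(\Proj)=\{o\}$. Any $Z=\lambda e+\mu(I-e)\in[0,I]$, $e\in\Proj$, lies
between the adjacent elements $\lambda e$ and $I-(1-\lambda)e$. Their images have
the form $\sigma o$ and $I-\tau(I-o)$ and are adjacent, so $\sigma=1$ or
$\tau=1$. Thus every $\theta(Z)$ is comparable with $o$, contrary to
surjectivity.

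For $e,f\in\Proj$ and $r\in[0,\infty]$, put
\[
 e'=\theta(e),\quad f''=I-\theta(I-f),\quad
 l_e(r)=\frac r{1+r}\,e,\quad u_f(r)=I-\frac r{1+r}\,f.
\]
There are continuous nondecreasing maps $h_e,k_f$ of $[0,\infty]$ onto itself
such that
\[
 \theta(l_e(r))=l_{e'}(h_e(r)),\qquad \theta(u_f(r))=u_{f''}(k_f(r)).
\]
Write $a=\tr(ef)$ and $a'=\tr(e'f'')$. For $\sigma,\tau\in[0,1]$ we have
\begin{equation}\label{Det}
 \det(I-\sigma e-\tau f)=(1-\sigma)(1-\tau)-\sigma\tau a.
\end{equation}
Hence $l_e(r)$ and $u_f(1/(ar))$ are adjacent if $a>0$ and $0<r<\infty$.

Call the pair $(e,f)$ \emph{good} if $a'>0$, that is, if
$\theta(e)\neq\theta(I-f)$. This implies $a>0$. Good pairs form an open set, and
every $e$ and every $f$ occurs in one. For a good pair, \eqref{Det} applied to
the images gives
\begin{equation}\label{hk}
 k_f\Bigl(\frac1{ar}\Bigr)=\frac1{a'h_e(r)},\qquad 0<r<\infty,
\end{equation}
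where $1/0=\infty$ and $1/\infty=0$.

Fix a good pair $(e_1,f_1)$. If $(e_2,f_2)$ is close to it, then all four pairs
$(e_i,f_j)$ are good. Eliminating $k_{f_1},k_{f_2},h_{e_2}$ from the four
relations \eqref{hk}, we obtain
\[
 h_{e_1}(\lambda r)=\lambda'h_{e_1}(r),\qquad
 \lambda=\frac{a_{11}a_{22}}{a_{12}a_{21}},\quad
 \lambda'=\frac{a'_{11}a'_{22}}{a'_{12}a'_{21}},
\]
where $a_{ij},a'_{ij}$ correspond to $(e_i,f_j)$. The number $\lambda$ depends
continuously on $(e_2,f_2)$. It is not identically one, because nonempty open
subsets of $\Proj$ span the Hermitian matrices and the bilinear form $\tr(ef)$
has rank greater than one. Those $\lambda>0$ for which $h_{e_1}(\lambda\,\cdot)$
is a positive multiple of $h_{e_1}$ form a group. This group contains an
interval, so it is $(0,\infty)$. By continuity and surjectivity, $h_{e_1}$ is a
power function with a positive coefficient and a positive exponent.

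Thus every $h_e$, and by \eqref{hk} every $k_f$, is such a function. In
particular they map $(0,\infty)$ into itself, and then \eqref{Det} shows that
every pair with $a>0$ is good. Therefore the exponents coincide:
$h_e(r)=c_er^\gamma$ and $k_f(r)=d_fr^\gamma$. Relation \eqref{hk} becomes
\begin{equation}\label{Kernel}
 c_ed_f\tr(e'f'')=(\tr(ef))^\gamma,\qquad e,f\in\Proj;
\end{equation}
for $f=I-e$ both sides vanish.

The kernel on the left has rank at most four. For projections onto real lines at
angles $\xi$ and $\eta$, the right side is $|\cos(\xi-\eta)|^{2\gamma}$. Hence
$|\cos\xi|^{2\gamma}$ has at most four nonzero Fourier coefficients. It is then
smooth, so $\gamma$ is an integer and the number of these coefficients is
$2\gamma+1$. Thus $\gamma=1$.

Choose a basis $\{f_j\}\subset\Proj$ of the real space of Hermitian matrices. By
\eqref{Kernel}, $\{d_{f_j}f_j''\}$ is also a basis, and $c_ee'=L(e)$, where the
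invertible real-linear map $L$ is defined by $\tr(L(Z)d_{f_j}f_j'')=\tr(Zf_j)$.
Proposition \ref{PropPure}, applied to $L(\ph\ph^*)[y]$, gives $L(Z)=A^*ZA$ with
$A$ invertible. Put $B=AA^*-I$. Then $c_e=1+\tr(Be)$, and $h_e(r)=c_er$ means that
\[
 \theta(\sigma e)=\frac{\sigma A^*eA}{1+\sigma\tr(Be)},\qquad 0\leq\sigma\leq1.
\]
So $\theta$ agrees with $\theta_0(Z)=A^*Z(I+BZ)^{-1}A$ on the elements of rank at
most one. By Remark \ref{Moebius}, $\theta_0$ is an order automorphism and a
homeomorphism of $[0,I]$.

Apply the above to $\theta_1=\theta_0^{-1}\circ\theta$. For this map $e'=e$,
$f''=f$, and $c_e=1$, so $d_f=1$ by \eqref{Kernel}. Thus $\theta_1$ fixes all
$l_e(r)$ and $u_f(r)$. A nonnegative quadratic form is the pointwise supremum of
the forms of rank at most one below it. Hence $Z\leq\theta_1(Z)$ and
$I-Z\leq I-\theta_1(Z)$, and so $\theta=\theta_0$.
\end{proof}

\textbf{2.2} For the rest of this section, $\Phi\colon\Cone(X)\to\Cone(Y)$ is
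regular and interval-preserving, and $\Phi(0)=0$. A two-dimensional subspace
$V\subset X^*$ is a \emph{nondegenerate plane} for $\Phi$ if $\rank\Phi(Z)=2$ for
some $Z\in\Cone_V$. We say that $\Phi$ is \emph{nondegenerate at} $G$ if $\Phi_G$
has a nondegenerate plane.

\begin{corollary}\label{CorPlane}
If $V$ is a nondegenerate plane, then the restriction of $\Phi$ to $\Cone_V$ is a
Riccati map of a matrix argument with $\rank A=2$.
\end{corollary}
\begin{proof}
For large $N$ the operator $\Phi(NI_2)$ has rank two. After an affine
normalization, Proposition \ref{PropTwo} gives $\Phi(Z)=A_N^*Z(I+B_NZ)^{-1}A_N$
on $[0,NI_2]$, where $A_N$ maps $Y$ onto $\K^2$ and $B_N\geq-I/N$. As in the proof
of Proposition \ref{PropRiccati}, $B_N$ does not depend on $N$, nor does $A_N$ up
to a unimodular factor. Let $N\to\infty$.
\end{proof}

\begin{proposition}\label{PropNondeg}
If $\Phi$ is nondegenerate at $0$, then it is a Riccati map with $\rank A\geq2$.
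\end{proposition}
\begin{proof}
Put $f(\ph)=\Phi(\ph\otimes\ph)$; this operator has rank at most one. Call $\ph$
and $\psi$ \emph{transversal} if $f(\ph)+f(\psi)$ has rank two. By (R1) this is an
open condition. A transversal pair spans a nondegenerate plane, by monotonicity.
Conversely, each basis of a nondegenerate plane is a transversal pair, by
Corollary \ref{CorPlane}.

Let $\Omega$ be the open set $\{\ph:f(\ph)\neq0\}$. Each $\ph\in\Omega$ is
transversal to some $\eta$, namely to one of the two basis vectors of a fixed
nondegenerate plane. We claim that the vectors transversal to $\ph$ are dense in
$X^*$. Given $\chi$, choose $\eps>0$ such that $\ph+\eps\chi$ is transversal to
$\eta$. The vectors $w_t=\ph+\eps\chi+\eps t\eta$, $t\in\K$, are pairwise
transversal, so all but at most one of them are transversal to $\ph$. For these
$t$, the vector $(w_t-\ph)/\eps=\chi+t\eta$ is also transversal to $\ph$, which
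proves the claim. Hence $\Omega$ is dense in $X^*$, and the transversal pairs are
dense in $X^*\times X^*$.

By Corollary \ref{CorPlane}, for $\ph\in\Omega$ there are unique
$Q(\ph)\in\Cone(Y)$ and $\beta(\ph)\geq0$ such that
\[
 f(t\ph)=\frac{|t|^2Q(\ph)}{1+|t|^2\beta(\ph)},\qquad t\in\K.
\]
Let $g$ be any of the functions $\beta$ and $Q(\cdot)[y]$. Solving the equations
with $t=1,2$ shows that $g$ is continuous on $\Omega$. Further,
$g(t\ph)=|t|^2g(\ph)$ for $t\neq0$. The identity
\begin{equation}\label{Parallelogram}
 g(\ph+\psi)+g(\ph-\psi)=2g(\ph)+2g(\psi)
\end{equation}
holds for transversal pairs, again by Corollary \ref{CorPlane}. By density it
holds whenever $\ph,\psi,\ph\pm\psi\in\Omega$.

Given $\ph_1\in X^*$, choose $\psi\in\Omega$ with $\ph_1\pm\psi\in\Omega$. Then
\eqref{Parallelogram} extends $g$ continuously to a neighbourhood of $\ph_1$. So
$g$ extends continuously to $X^*$, and by the Jordan--von Neumann theorem the
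extension is a quadratic form. Since $X$ is reflexive, $\beta=B[\cdot]$ with
$B\in\Cone(X^*)$. Proposition \ref{PropPure} and reflexivity give
\[
 (1+B[\ph])\,f(\ph)[y]=|\langle\ph,Ay\rangle|^2,\qquad\ph\in X^*,\ y\in Y,
\]
where $A\colon Y\to X$ is linear or conjugate-linear and $\rank A\geq2$. The
operator $A$ is bounded by the uniform boundedness principle.

Let $\Ric$ be the Riccati map with the triple $(A,B,0)$. It agrees with $\Phi$ on
the operators of rank at most one. By Corollary \ref{CorPlane} and Proposition
\ref{PropRiccati}, it agrees with $\Phi$ at $\ph\otimes\ph+\psi\otimes\psi$ for
all transversal pairs, hence for all pairs. We have thus shown:
\begin{itemize}
 \item[($*$)] a map satisfying the assumptions of the proposition agrees with
 some Riccati map on all operators of rank at most two.
\end{itemize}

Suppose that $\Phi=\Ric$ on the operators of rank at most $n$, and let
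$\rank G\leq n-1$. Then $\Phi_G=\Ric_G$ on the operators of rank at most one. By
\eqref{RankOne} and \eqref{Shift}, $\Phi_G$ has a transversal pair, so ($*$)
applies to it. The resulting Riccati map is $\Ric_G$ by Proposition
\ref{PropRiccati}. Hence $\Phi=\Ric$ on the operators of rank at most $n+1$, and
by induction on all operators of finite rank.

Finally, $G=R^*R$ is the increasing limit of the operators $R^*\Pi R$, where
$\Pi$ runs over the orthogonal projections of finite rank. By (R2),
$\Phi(G)=\Ric(G)$.
\end{proof}

\textbf{2.3} It remains to produce a nondegenerate plane.

\begin{proposition}\label{PropExist}
If $\rank\Phi(G)\geq2$ for some $G$, then $\Phi$ is nondegenerate at $0$.
\end{proposition}
\begin{proof}
We first show that $\Phi$ is nondegenerate at some operator of finite rank. By
(R2) we may assume that $G$ has finite rank. Among the intervals $[G_1,G_2]$ with
endpoints of finite rank whose images have rank at least two, choose one of least
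rank $n$. By \eqref{Rank} and minimality, $n\geq2$ and the image has rank exactly
two. Replace $G_1$ by a maximal element of the compact set
$\{Z\in[G_1,G_2]:\Phi(Z)=\Phi(G_1)\}$. This changes neither the image nor $n$.
After normalization we have an interval-preserving map $\theta$ of $[0,I_n]$ onto
$[0,I_2]$ such that $\theta(Z)\neq0$ for $Z\neq0$.

Suppose that $n\geq3$. If $\pi\neq0,I$ is an orthogonal projection, then
$\theta(\pi)$ and $I-\theta(\pi)$ have rank at most one by minimality, so
$\theta(\pi)\in\Proj$. Any two projections of rank one lie below a projection of
rank $2<n$. Hence they all have the same image $o$. Every $Z\neq0$ dominates
$\eps e$ for some rank one projection $e$ and some $\eps>0$. So $\theta(Z)$
dominates a positive multiple of $o$. The value $I-o$ is then not attained, a
contradiction. Thus $n=2$, and $\Phi$ is nondegenerate at $G_1$.

The set of points at which $\Phi$ is nondegenerate is relatively open, by (R1).
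With each point it contains all larger ones, by Proposition \ref{PropNondeg} and
\eqref{Shift}. Let $\tau_0$ be the infimum of those $\tau\geq0$ for which
$\tau G_1$ lies in this set. It suffices to show that $\tau_0G_1$ lies in it,
since openness then forces $\tau_0=0$. Replacing $\Phi$ by $\Phi_{\tau_0G_1}$, we
may assume that $\Phi$ is nondegenerate at $\eps G_1$ for every $\eps>0$, and we
must prove nondegeneracy at $0$.

Let $F\subset X^*$ be a finite-dimensional subspace containing $\Ran G_1$ and a
nondegenerate plane for $\Phi_{G_1}$. Identify $\Cone_F$ with a matrix cone in
such a way that $G_1\leq I$. For $0<\eps\leq1$, Proposition \ref{PropNondeg}
shows that $\Phi_{\eps I}$ is a Riccati map on $\Cone_F$, with a triple
$(A_\eps,B_\eps,0)$. By the choice of $F$ and \eqref{Shift}, $\rank A_1\geq2$.
Since $\Phi_I$ is the shift of $\Phi_{\eps I}$ by $(1-\eps)I$, formula
\eqref{Shift} and Proposition \ref{PropRiccati} give
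\[
 I-(1-\eps)B_1=(I+(1-\eps)B_\eps)^{-1}.
\]
Hence $B_1\leq I$. With $S_\eps=(I-(1-\eps)B_1)^{-1}$ we also get
$B_\eps=S_\eps B_1$ and, up to a unimodular factor, $A_\eps=S_\eps A_1$. By (R1),
\begin{equation}\label{Limit}
 \Phi(\ph\ph^*)[y]=\lim_{\eps\to0}
 \frac{|\langle S_\eps\ph,A_1y\rangle|^2}{1+(S_\eps B_1)[\ph]}.
\end{equation}

Let $E=\ker(I-B_1)$. On $E$ we have $S_\eps=I/\eps$, while on $E^\perp$ the
operators $S_\eps$ converge to an invertible operator. For nonzero $\ph\in E$ the
quotient in \eqref{Limit} is
$|\langle\ph,A_1y\rangle|^2/(\eps^2+\eps|\ph|^2)$. Since the limit is finite,
$\Ran A_1\subset E^\perp$. It follows that the limit vanishes for all
$\ph\notin E^\perp$ but does not vanish identically on $E^\perp$. By (R1) this is
possible only if $E=\{0\}$. Now \eqref{Limit} and $\rank A_1\geq2$ provide a
transversal pair for $\Phi$.
\end{proof}

\section{Main results}

\textbf{3.1} We first state the result for a single map.

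\begin{theorem}\label{Th1}
Let $X$ be a reflexive Banach space and $Y$ a Banach space. Let
$\Phi\colon\Cone(X)\to\Cone(Y)$ satisfy $\rank(\Phi(G)-\Phi(0))\geq2$ for some
$G$. Then $\Phi$ is regular and interval-preserving if and only if
\[
 \Phi(G)=C+A^*G(I+BG)^{-1}A,\qquad G\in\Cone(X),
\]
where $A\colon Y\to X$ is bounded and linear or conjugate-linear,
$B\in\Cone(X^*)$, and $C\in\Cone(Y)$. The operators $B$ and $C$ are unique, and
$A$ is unique up to a scalar factor of modulus one.
\end{theorem}
\begin{proof}
Apply Propositions \ref{PropExist} and \ref{PropNondeg} to $\Phi-\Phi(0)$. The
converse and the uniqueness follow from Proposition \ref{PropRiccati}.
\end{proof}

\begin{remark}
The rank assumption is needed. For nonzero $x_0\in X$ and $\psi\in Y^*$, the map
$G\mapsto(G[x_0])^2\,\psi\otimes\psi$ is regular and interval-preserving, but it
is not a Riccati map.

Reflexivity is also needed. If $X$ is not reflexive, take $A\in\Lin(X,X^{**})$ of
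rank at least two whose range is not contained in $X$. For $G=R^*R$ put
\[
 \Phi(G)[x]=\langle G^{**}Ax,Ax\rangle=\|R^{**}Ax\|^2.
\]
This map is additive and norm continuous. By \eqref{Factor} it is
interval-preserving and satisfies (R2). Its values on the operators of rank one
determine each $Ax$ up to a scalar, so it has no representation as in the theorem
with an operator into $X$.
\end{remark}

\textbf{3.2} We now turn to the integral equation. The next proposition is used
in both directions of the characterization. All $O$-terms are uniform in the time
variables, and those involving operators refer to the operator norm.

\begin{proposition}\label{PropExpand}
Let $X$ be separable, and let $U$ have properties 1 and 2 of admissible data. Let
maps $\Phi_{t,s}$ of $\Cone(X)$ satisfy $\Phi_{t,s}=\Phi_{t,r}\circ\Phi_{r,s}$
for $t\leq r\leq s$. Suppose that for $s-t\leq\delta$ they are Riccati maps with
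triples $(A_{s,t},B_{s,t},C_{s,t})$ such that
\begin{equation}\label{Orders}
 A_{s,t}=U_{s,t}+O((s-t)^2),\qquad B_{s,t}=O(s-t),\qquad C_{s,t}=O(s-t).
\end{equation}
Fix $t\leq s$, $G\in\Cone(X)$, and $x\in X$, and put
\[
 P(r)=\Phi_{r,s}(G),\quad x(r)=U_{r,t}x,\quad p(r)=P(r)x(r),\quad
 v(r)=P(r)[x(r)].
\]
Then $P$ is bounded and weakly continuous on $[0,s]$. For $t\leq r\leq r+h\leq s$
and $h\leq\delta$,
\begin{gather}
 p(r)=U_{r+h,r}^*\,p(r+h)+O(h),\label{pStep}\\
 v(r)-v(r+h)=C_{r+h,r}[x(r)]-B_{r+h,r}[p(r+h)]+O(h^2).\label{vStep}
\end{gather}
\end{proposition}
\begin{proof}
The value $P(r)$ is obtained from $G$ by at most $T/\delta+1$ Riccati maps with
uniformly bounded triples, so $P$ is bounded by \eqref{Bounds}. Expanding
$P(r)=\Phi_{r,r+h}(P(r+h))$, we get
\[
 P(r)=C_{r+h,r}+U_{r+h,r}^*\{P(r+h)-P(r+h)B_{r+h,r}P(r+h)\}U_{r+h,r}+O(h^2).
\]
This gives \eqref{pStep} and \eqref{vStep}. It also gives the weak continuity,
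since $U_{r+h,r}\to I$ strongly and uniformly in $r$.
\end{proof}

In this notation, by polarization, $P$ solves \eqref{RIE} if and only if, for all
$t$ and $x$,
\begin{equation}\label{Scalar}
 v(t)-v(s)=\int_t^s\{C(r)[x(r)]-B(r)[p(r)]\}\,dr.
\end{equation}

\begin{theorem}\label{Th2}
Let $X$ be a separable reflexive Banach space with $\dim X\geq2$. For admissible
data $(U,B,C)$, Eq.~\eqref{RIE} has a unique solution $P(t)=\Phi_{t,s}(G)$ for all
$s\in[0,T]$ and $G\in\Cone(X)$. The maps $\Phi_{t,s}$, $0\leq t\leq s\leq T$,
take $\Cone(X)$ into itself and satisfy the following conditions:
\begin{enumerate}
 \item $\Phi_{t,t}$ is the identity, and $\Phi_{t,s}=\Phi_{t,r}\circ\Phi_{r,s}$
 for $t\leq r\leq s$;
 \item each $\Phi_{t,s}$ is regular and interval-preserving;
 \item for each $x\in X$, $\Phi_{t,s}(G)[x]\to G[x]$ as $s-t\to0$, uniformly for
 $\|G\|\leq1$;
 \item there is a constant $L$ such that
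 $\|2\Phi_{t,s}(G)-\Phi_{t,s}(2G)\|\leq L(s-t)$ for $\|G\|\leq1$.
\end{enumerate}
Conversely, every family of maps of $\Cone(X)$ satisfying conditions 1--4 arises
in this way from admissible data. The family determines $B$ and $C$ almost
everywhere, and it determines each $U_{s,t}$ up to a scalar factor of modulus one.
\end{theorem}
\begin{proof}
\emph{Step 1: solvability and necessity.} Let the data be admissible. If $\delta$
is small and $s-t\leq\delta$, then by the contraction principle the system
\begin{align*}
 \xi(r)&=U_{r,t}x-\int_t^rU_{r,\sigma}B(\sigma)\eta(\sigma)\,d\sigma,\\
 \eta(r)&=U_{s,r}^*p'+\int_r^sU_{\sigma,r}^*C(\sigma)\xi(\sigma)\,d\sigma
\end{align*}
has a unique bounded measurable solution on $[t,s]$ for all $x\in X$ and
$p'\in X^*$. Write
\[
 \xi(s)=A_{s,t}x-B_{s,t}p',\qquad \eta(t)=C_{s,t}x+A'_{s,t}p'.
\]
For two solutions, Fubini's theorem gives
\[
 \langle\eta_1(t),\xi_2(t)\rangle-\langle\eta_1(s),\xi_2(s)\rangle=
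 \int_t^s\{\langle C\xi_1,\xi_2\rangle+\langle\eta_1,B\eta_2\rangle\}\,dr.
\]
The right side is a nonnegative Hermitian form. Hence $A'_{s,t}=A_{s,t}^*$,
$B_{s,t}\in\Cone(X^*)$, and $C_{s,t}\in\Cone(X)$. So the boundary values of the
solutions form the relation \eqref{Relation} of the triple
$\Tr_{t,s}=(A_{s,t},B_{s,t},C_{s,t})$.

A solution on $[t,s]$ restricts to solutions on $[t,r]$ and $[r,s]$. Therefore
$\Tr_{t,s}=\Tr_{t,r}\star\Tr_{r,s}$. The corresponding Riccati maps extend by
composition to a family of Riccati maps $\Phi_{t,s}$, $0\leq t\leq s\leq T$,
satisfying conditions 1 and 2.

Substituting one equation of the system into the other yields \eqref{Orders} and
\begin{equation}\label{Gramians}
\begin{aligned}
 B_{s,t}&=\int_t^sU_{s,\sigma}B(\sigma)U_{s,\sigma}^*\,d\sigma+O((s-t)^2),\\
 C_{s,t}&=\int_t^sU_{\sigma,t}^*C(\sigma)U_{\sigma,t}\,d\sigma+O((s-t)^2).
\end{aligned}
\end{equation}
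Together with \eqref{pStep} and \eqref{vStep}, this gives
\[
 v(r)-v(r+h)=\int_r^{r+h}\{C(\sigma)[x(\sigma)]-B(\sigma)[p(\sigma)]\}\,d\sigma
 +O(h^2).
\]
Summing over partitions of $[t,s]$ with mesh tending to zero, we obtain
\eqref{Scalar}. Finally, $\Phi_{t,s}(G)=U_{s,t}^*GU_{s,t}+O(s-t)$ uniformly for
$\|G\|\leq2$. This implies conditions 3 and 4.

\emph{Step 2: the triples of an abstract family.} Now assume conditions 1--4.
Condition 3, applied to $0$ and to a fixed operator of rank two, shows that the
rank assumption of Theorem \ref{Th1} holds for small $s-t$. Hence $\Phi_{t,s}$ is
then a Riccati map with a triple $\Tr_{t,s}=(A_{s,t},B_{s,t},C_{s,t})$, and
$\rank A_{s,t}\geq2$.

Condition 4 with $G=0$ gives $\|C_{s,t}\|\leq L(s-t)$. Fix unit vectors
$x_0\in X$ and $\ph_0\in X^*$ with $\langle\ph_0,x_0\rangle=1$. For
$\|\ph\|\leq1$, condition 4 and \eqref{RankOne} give
\[
 (\Phi_{t,s}(\ph\otimes\ph)-C_{s,t})[x_0]\cdot
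 \frac{2B_{s,t}[\ph]}{1+2B_{s,t}[\ph]}\leq L(s-t).
\]
By condition 3, for small $s-t$ the first factor is at least $1/32$ on the ball
$\|\ph-\ph_0/2\|\leq1/4$. So $B_{s,t}[\ph]=O(s-t)$ uniformly on this ball. Since
$B_{s,t}[\cdot]^{1/2}$ is a seminorm, $B_{s,t}=O(s-t)$.

Condition 3 now yields, for each $x$,
\[
 \sup_{\|\ph\|\leq1}
 \bigl||\langle\ph,A_{s,t}x\rangle|^2-|\langle\ph,x\rangle|^2\bigr|\to0
 \qquad(s-t\to0).
\]
By the Hahn--Banach theorem, $\|A_{s,t}x\|\to\|x\|$ and the distance from
$A_{s,t}x$ to $\K x$ tends to zero. Thus $A_{s,t}x=\lambda_{s,t}(x)x+o(1)$ with
$|\lambda_{s,t}(x)|=1$.

Normalize $A_{s,t}$ by the condition $\langle\ph_0,A_{s,t}x_0\rangle>0$. Then
$\lambda_{s,t}(x_0)\to1$. For $x\notin\K x_0$, comparing the vectors $x$, $x_0$,
and $x+x_0$ gives $\lambda_{s,t}(x)\to1$. By additivity, $A_{s,t}x\to x$ for all
$x$. In the complex case, taking $x=x_0$ and $x=ix_0$ excludes conjugate
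linearity for small $s-t$. Using the uniform boundedness principle, we can choose
$\delta>0$ and $M\geq1$ such that, for $s-t\leq\delta$, the operator $A_{s,t}$ is
linear, $\|A_{s,t}\|\leq M$, and $\langle\ph_0,A_{s,t}x_0\rangle\geq1/2$.

It suffices to construct the data on each of finitely many consecutive intervals
of length at most $\delta$. Indeed, the evolution families can then be joined by
multiplication, which preserves admissibility, and equations \eqref{RIE} on
adjacent intervals combine by condition 1. So we assume that $T\leq\delta$, and we
are still free to decrease $\delta$.

\emph{Step 3: the unimodular factors.} By condition 1 and Proposition
\ref{PropRiccati}, the triples $\Tr_{t,r}\star\Tr_{r,s}$ and $\Tr_{t,s}$ differ
only by a unimodular factor in the first component. Define $\omega_{s,t}$ by
\[
 \omega_{s,t}\,A_{T,s}(I+B_{s,t}C_{T,s})^{-1}A_{s,t}=A_{T,t},
 \qquad|\omega_{s,t}|=1.
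\]
Then $\omega_{T,t}=1$. Apply both sides to $x_0$ and pair with $\ph_0$. As
$s-t\to0$, we obtain
\[
 \bar\omega_{s,t}\bigl(\langle\ph_0,A_{T,s}x_0\rangle+o(1)\bigr)
 =\langle\ph_0,A_{T,t}x_0\rangle>0,
\]
so $\omega_{s,t}\to1$. Replace $A_{s,t}$ by $\omega_{s,t}A_{s,t}$. Then still
$A_{s,t}\to I$ strongly, and now $\Tr_{t,s}\star\Tr_{s,T}=\Tr_{t,T}$. By
associativity,
\[
 (\Tr_{t,r}\star\Tr_{r,s})\star\Tr_{s,T}=\Tr_{t,T}=\Tr_{t,s}\star\Tr_{s,T}.
\]
Since $A_{T,t}\neq0$, it follows that $\Tr_{t,r}\star\Tr_{r,s}=\Tr_{t,s}$.

\emph{Step 4: the evolution family.} We use a multiplicative sewing argument
(cf.~\cite{Sewing}). By \eqref{Star}, \eqref{Bounds}, and Step 2,
\[
 \|A_{s,r}A_{r,t}-A_{s,t}\|\leq M^2\|B_{r,t}\|\|C_{s,r}\|\leq K(s-r)(r-t),
\]
where $K$ need not be changed when $\delta$ is decreased. We assume that
$K\delta^2\leq1/2$. For a partition $t=t_0<\dots<t_n=s$, put
$\Pi_k=A_{t_n,t_{n-1}}\cdots A_{t_{k+1},t_k}$ and $\Pi_n=I$. Then
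\[
 \Pi_0-A_{s,t}=\sum_{k=1}^{n-1}\Pi_{k+1}
 \bigl(A_{t_{k+1},t_k}A_{t_k,t}-A_{t_{k+1},t}\bigr).
\]
By induction on $n$, all such products satisfy
\[
 \|\Pi_0-A_{s,t}\|\leq2MK(s-t)^2,\qquad\|\Pi_0\|\leq2M.
\]
Applying the first estimate to one factor at a time, we see that any refinement of
the partition changes $\Pi_0$ by at most $8M^3K\sum_k(t_{k+1}-t_k)^2$. Hence the
products converge in norm as the mesh tends to zero. The limits $U_{s,t}$ form an
evolution family, and \eqref{Orders} holds. In particular, $U_{s,t}\to I$ strongly
as $s-t\to0$, and Proposition \ref{PropExpand} applies.

\emph{Step 5: the coefficients.} Let $h=T/n$ and $t_k=kh$. For $1\leq k\leq n-1$,
put
\begin{align*}
 C^n(r)&=h^{-1}U_{t_k,r}^*\,C_{t_{k+1},t_k}\,U_{t_k,r},&&t_{k-1}<r\leq t_k,\\
 B^n(r)&=h^{-1}U_{r,t_k}\,B_{t_k,t_{k-1}}\,U_{r,t_k}^*,&&t_k\leq r<t_{k+1},
\end{align*}
and let these functions vanish elsewhere. They are nonnegative, strongly
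measurable, and uniformly bounded.

Use the notation of Proposition \ref{PropExpand}. If
$[t_{k-1},t_{k+1}]\subset[t,s]$, then the evolution property and \eqref{pStep}
give
\begin{align*}
 C_{t_{k+1},t_k}[x(t_k)]&=\int_{t_{k-1}}^{t_k}C^n(r)[x(r)]\,dr,\\
 B_{t_k,t_{k-1}}[p(t_k)]&=\int_{t_k}^{t_{k+1}}B^n(r)[p(r)]\,dr+O(h^2).
\end{align*}
Sum \eqref{vStep} over the grid intervals in $[t,s]$. A bounded number of terms
near the endpoints are left over, each of size $O(h)$. Thus
\begin{equation}\label{Approx}
 v(t)-v(s)=\int_t^s\{C^n(r)[x(r)]-B^n(r)[p(r)]\}\,dr+O(h).
\end{equation}

Take a countable dense subspace of $X$ over the rational (or complex rational)
numbers. Along a subsequence, the functions $\langle C^n(\cdot)y,z\rangle$
converge weak$^*$ in $L^\infty(0,T)$ for all $y,z$ in this subspace. Outside one
null set, the limits define uniformly bounded nonnegative Hermitian forms. They
therefore define a bounded strongly measurable function
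$C\colon[0,T]\to\Cone(X)$. Approximation in $L^2$ by simple functions shows that
\[
 \int_t^sC^n(r)[z(r)]\,dr\to\int_t^sC(r)[z(r)]\,dr
\]
for every bounded measurable $z\colon[t,s]\to X$. Since $X^*$ is separable, a
further subsequence gives $B\colon[0,T]\to\Cone(X^*)$ with the analogous property.
The functions $B$ and $C$ do not depend on $t,s,G,x$. Passing to the limit in
\eqref{Approx}, we obtain \eqref{Scalar}. So $\Phi_{\cdot,s}(G)$ solves
\eqref{RIE}.

\emph{Step 6: uniqueness of the data.} Suppose that admissible data $(U,B,C)$ and
$(\tilde U,\tilde B,\tilde C)$ give the same family. By Proposition
\ref{PropRiccati}, for small $s-t$ their triples from Step 1 agree up to a
unimodular factor in the first component. By \eqref{Orders}, $U_{s,t}$ is the norm
limit of the products of these first components over partitions of $[t,s]$. Hence
$\tilde U_{s,t}$ is a unimodular multiple of $U_{s,t}$.

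Put $D=C-\tilde C$ and $E=B-\tilde B$. Subtracting the two versions of
\eqref{Gramians} and summing over fine partitions, we get
\[
 \int_t^sU_{\sigma,t}^*D(\sigma)U_{\sigma,t}\,d\sigma=0,\qquad
 \int_t^sU_{s,\sigma}E(\sigma)U_{s,\sigma}^*\,d\sigma=0
\]
for all $t\leq s$. Thus, for almost every $\sigma$, the integrands vanish for all
rational $t<\sigma<s$. Letting $t\uparrow\sigma$ gives $D(\sigma)=0$. For rational
$s>s'>\sigma$, multiply $U_{s',\sigma}E(\sigma)U_{s',\sigma}^*=0$ on the right by
$U_{s,s'}^*$ to get $U_{s',\sigma}E(\sigma)U_{s,\sigma}^*=0$. Let
$s'\downarrow\sigma$ in the strong topology and then $s\downarrow\sigma$ in the
weak topology. This gives $E(\sigma)=0$.
\end{proof}

\begin{remark}
The assumption $\dim X\geq2$ is needed. For $X=\K$, the maps
$G\mapsto G(1+2(s-t)G^2)^{-1/2}$ satisfy conditions 1--4 and are not Riccati maps.
Condition 4 does not follow from the others. If $c$ is the Cantor function on
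$[0,1]$ and $0\neq C_0\in\Cone(X)$, then the maps $G\mapsto G+(c(s)-c(t))C_0$
satisfy conditions 1--3 but not condition 4.
\end{remark}

\end{document}
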